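\documentclass[conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{txfonts}

\newcommand{\qed}{\hspace*{\fill}\rule{1ex}{1ex}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cI}{\mathcal{I}}

\title{A Short Proof of the Capacity Region of\\ Secure Multiplex Coding with a Common Message}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}

\allowdisplaybreaks

\begin{document}
\maketitle
\thispagestyle{plain}

\begin{abstract}
We give a short, self-contained proof of Matsumoto and Hayashi's
capacity theorem for secure multiplex coding with a common message,
for discrete memoryless channels and independent uniform messages.
Each tuple of messages is placed in a random cloud of a superposition code.
One application of Jensen's inequality then yields the reliability,
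the strong secrecy, and the equivocation rates of all collections of messages.
\end{abstract}

\begin{IEEEkeywords}
broadcast channel with confidential messages, secure multiplex coding,
strong secrecy, superposition coding
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Noise in a channel can hide a message from an eavesdropper of unlimited
computing power, as Wyner \cite{wyner75} showed.
In the general model of Csisz\'ar and K\"orner \cite{csiszar78},
a sender Alice broadcasts to two receivers, Bob and Eve.
Both must decode a common message, and Bob must also decode a second
message about which Eve should learn little.
Alice pays for this secrecy by spending part of her rate on dummy bits.

If Alice has several independent secret messages, they can act as dummy
bits for one another. This idea appears in Carleial and Hellman
\cite{carleial77}, and Kobayashi, Yamamoto and Ogawa \cite{yamamoto05}
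developed it under the name of secure multiplex coding.
Matsumoto and Hayashi \cite[Theorem 10]{mh11} gave the capacity region
when a common message is present and every collection of secret messages
has its own equivocation requirement.
We know of two earlier arguments for the direct part of their theorem.
(1) The one in \cite{mh11} composes a code for the broadcast channel with
degraded message sets \cite{korner77} with a random bijection whose
projections are two-universal hash functions.
It needs a strengthened privacy amplification theorem, a comparison with
Gallager's function, and the concavity of the exponential of that function.
As written, it keeps the total secret rate below $I(V;Y|U)$, although
the theorem allows more.
(2) The later paper \cite{hm16}, which also treats dependent and non-uniform
messages, gives two constructions. Its authors note that the first, a direct
use of channel resolvability, does not suffice for the whole region.
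The second achieves the region by means of random group homomorphisms and a
further resolvability theorem.

In this paper we prove the whole theorem of \cite{mh11}, for finite
alphabets and independent uniform messages, without these tools.
We let every tuple of messages choose its cloud in a superposition code
independently at random. Once the cloud centers are fixed, the pairs
(cloud label, codeword) form an ordinary i.i.d.\ random code.
Each layer can therefore be analyzed by the same point-to-point bound on the
equivocation of a random code. That bound gives reliability directly and
gives secrecy after a subtraction.
The requirements on equivocation rates follow by keeping a substring
of each collection secret.
No hash family, algebraic structure or external coding theorem is used,
and the boundary of the region is reached without taking a closure.

The ingredients have precedents. Our use of Jensen's inequality is that of
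Hayashi \cite{hayashi06} and Hou and Kramer \cite{hou14} for secrecy, and of
Yassaee, Aref and Gohari \cite{yassaee13} for decoding.
The subtraction is the classical equivocation calculation of \cite{wyner75}.
The cloud label is a random bin index in the sense of Cover \cite{cover75}.
Cloud centers that carry secret messages in a protected form occur in
the second construction of \cite{hm16}, which is the closest to ours,
and in \cite{chen15}.
The converse is the argument of \cite{csiszar78}.
Our contribution is the code ensemble and the resulting reduction of the
direct part to a single inequality.

Section \ref{sec2} fixes the notation and records two elementary estimates.
Section \ref{sec3} bounds the equivocation of a random code, states the
capacity theorem and proves its direct part.
Section \ref{sec4} supplies the converse for completeness, and
Section \ref{sec5} is the conclusion.

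\section{Preliminary}\label{sec2}
\subsection{Channel and notation}
Alice's input $X$ reaches Bob as $Y$ and Eve as $Z$ through a memoryless
channel $P_{YZ|X}$. All alphabets, including those of auxiliary
random variables, are finite. Logarithms are to the base $2$, and
$P^n$ is the $n$-fold product of a distribution or channel $P$.
For a bit string $B$ and a set $D$ of positions, $B_D$ is the substring
indexed by $D$.

Given a Markov chain $U\to V\to X\to YZ$, we write
\begin{gather*}
\alpha=I(V;Y|U),\qquad \beta=I(V;Z|U),\\
\gamma=\min[I(U;Y),I(U;Z)],
\end{gather*}
and define the information densities
\begin{align*}
\imath(u^n;y^n)&=\log\frac{P^n_{Y|U}(y^n|u^n)}{P^n_Y(y^n)},\\
\imath(v^n;y^n|u^n)&=\log\frac{P^n_{Y|V}(y^n|v^n)}{P^n_{Y|U}(y^n|u^n)},
\end{align*}
and likewise for $Z$. Under $P^n_{UVYZ}$ each is a sum of $n$ i.i.d.\ terms
whose mean is the corresponding mutual information.

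\subsection{Two elementary estimates}
\begin{lemma}\label{lem:map}
For any random variables $B$ and $W$ there is a function $\varphi$ with
$\Pr[B\neq\varphi(W)]\le H(B|W)$.
\end{lemma}

\noindent\emph{Proof.}
Let $\varphi(w)$ be a most likely value of $B$ given $W=w$, and let $p$ be
its conditional probability. Then $1-p\le-\log p\le H(B|W=w)$.
Average over $w$. \qed

\begin{lemma}\label{lem:tail}
Let $G_n$ be a constant, which may depend on $n$, plus the sum of $n$
independent copies of a fixed real random variable $G$ with finitely many
values. If $\Ex G_n\le-n^{2/3}$, then
\[
\Ex\log(1+2^{G_n})=O\bigl(\sqrt n\,2^{-n^{1/6}}\bigr)=o(1),
\]
where the implied constant depends only on the law of $G$.
\end{lemma}

\noindent\emph{Proof.}
For $0<\rho\le1$ and $x\ge0$ we have $(1+x)^\rho\le1+x^\rho$, so that
$\log(1+x)\le 2x^\rho/\rho$. Hence
\begin{equation}
\Ex\log(1+2^{G_n})\le\frac2\rho\,2^{\rho\Ex G_n}
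\bigl(\Ex\,2^{\rho(G-\Ex G)}\bigr)^n.\label{eq:mgf}
\end{equation}
Take $\rho=n^{-1/2}$. By Taylor's theorem the last factor is
$(1+O(1/n))^n=O(1)$. \qed

\section{Secure multiplex coding with a common message}\label{sec3}
\subsection{Equivocation of a random code}
Fix a distribution $P_A$ and a channel $P_{W|A}$ with output
distribution $P_W$. An \emph{$\ell$-bit random code} is a family
$C=(A(b):b\in\{0,1\}^\ell)$ of independent codewords with law $P_A$.
The message $B$ is uniform on $\{0,1\}^\ell$ and independent of $C$.
The codeword $A=A(B)$ is sent, and $W$ is received. Put
\[
\imath=\log\frac{P_{W|A}(W|A)}{P_W(W)}.
\]

\begin{lemma}\label{lem:main}
For an $\ell$-bit random code and any $D\subseteq\{1,\ldots,\ell\}$,
\begin{align}
H(B|W,C)&\le\Ex\log(1+2^{\ell-\imath}),\label{eq:rel}\\
I(B_D;W|C)&\le\Ex\log(1+2^{\imath-\ell+|D|}).\label{eq:sec}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
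By Bayes' rule,
\[
H(B|W,C)=\Ex\log\biggl(1+\sum_{b\ne B}
\frac{P_{W|A}(W|A(b))}{P_{W|A}(W|A)}\biggr).
\]
Given $(B,A,W)$, each $A(b)$ with $b\ne B$ still has law $P_A$, so each
summand has conditional mean $2^{-\imath}$.
Jensen's inequality gives Eq.\ (\ref{eq:rel}).

Put $r=\ell-|D|$. Given $B_D$, the codewords that can be sent form an $r$-bit
random code, and Eq.\ (\ref{eq:rel}) gives
\[
I(B;W|B_D,C)\ge r-\Ex\log(1+2^{r-\imath}).
\]
Also $I(B;W|C)\le I(B,C;W)=I(A;W)=\Ex\,\imath$.
Subtracting and using the chain rule, we obtain
\[
I(B_D;W|C)\le\Ex[\imath-r+\log(1+2^{r-\imath})]
=\Ex\log(1+2^{\imath-r}),
\]
which is Eq.\ (\ref{eq:sec}). \qed

Inequality (\ref{eq:rel}) is a logarithmic counterpart of
\cite[Theorem 1]{yassaee13}, and (\ref{eq:sec}) is the resolvability bound
of \cite[Eq.\ (23)]{hou14}. The proof shows that the first implies the second.

\subsection{Capacity region of the secure multiplex coding}
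Let $T\ge1$ be the number of secret messages.
Throughout, $\cI$ ranges over the nonempty subsets of $\{1,\ldots,T\}$, and we
write $S_\cI=(S_i:i\in\cI)$ and $R_\cI=\sum_{i\in\cI}R_i$.
A \emph{rate tuple} consists of nonnegative numbers $R_0,\ldots,R_T$ and
$R_{e,\cI}$ with $R_{e,\cI}\le R_\cI$ for all $\cI$.

\begin{definition}\label{def:ach}\cite{mh11}
In a code of length $n$, the common message $E$ and the secret messages
$S_1,\ldots,S_T$ are independent and uniform on finite sets.
A stochastic encoder maps them to $X^n$.
Deterministic decoders estimate all the messages from $Y^n$, and $E$ from $Z^n$.
A rate tuple is \emph{achievable} if there is a sequence of codes whose
error probabilities tend to $0$ and which satisfy, for all $i$ and $\cI$,
\begin{gather*}
\liminf_{n\to\infty}\frac{H(E)}n\ge R_0,\qquad
\liminf_{n\to\infty}\frac{H(S_i)}n\ge R_i,\\
\liminf_{n\to\infty}\frac{H(S_\cI|Z^n)}n\ge R_{e,\cI},\\
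\lim_{n\to\infty}I(S_\cI;Z^n)=0\quad\textrm{if }R_{e,\cI}=R_\cI.
\end{gather*}
The \emph{capacity region} is the closure of the set of achievable tuples.
\end{definition}

The condition $R_{e,\cI}\le R_\cI$ is listed in \cite{mh11} among the
inequalities of the region. We include it in the notion of a rate tuple because
the definition permits message sets larger than the nominal rates.
If the message rates are instead required to converge to $R_0,\ldots,R_T$, the
condition is automatic. Our codes meet that requirement too.

\begin{theorem}\label{th:smc}\cite{mh11}
A rate tuple belongs to the capacity region if and only if some Markov chain
$U\to V\to X\to YZ$ satisfies
\begin{align}
R_0&\le\min[I(U;Y),I(U;Z)],\label{eq:r0}\\
\sum_{i=0}^TR_i&\le I(V;Y|U)+\min[I(U;Y),I(U;Z)],\label{eq:sum}\\
R_{e,\cI}&\le I(V;Y|U)-I(V;Z|U)\quad\textrm{for all }\cI.\label{eq:re}
\end{align}
Moreover, every such tuple is itself achievable.
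\end{theorem}

\noindent\emph{Proof.}
The converse part is in Section \ref{sec4}. For the direct part, fix a chain
and a tuple satisfying Eqs.\ (\ref{eq:r0})--(\ref{eq:re}).
In particular $R_0\le\gamma$ and $\beta\le\alpha$.

\emph{The code.}
Write $\langle x\rangle=\max\{0,\lfloor x-n^{2/3}\rfloor\}$, and define the
nonnegative integers
\begin{align*}
\ell_0&=\langle nR_0\rangle, & k&=\langle n\gamma\rangle-\ell_0,\\
\ell&=\langle k+n\alpha\rangle, & h&=\langle \ell-k-n\beta\rangle.
\end{align*}
As $n\to\infty$,
\begin{equation}
\frac{\ell_0}n\to R_0,\quad\frac\ell n\to\alpha+\gamma-R_0,\quad
\frac hn\to\alpha-\beta.\label{eq:lim}
\end{equation}
The common message $E$ has $\ell_0$ bits. Alice also sends an independent
uniform string $B$ of $\ell$ bits, which will hold the secret messages.
Draw a codebook $\Lambda$, independently of $(E,B)$, in two stages.
\begin{itemize}
\item For all $e\in\{0,1\}^{\ell_0}$ and $j\in\{0,1\}^k$, draw independent
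cloud centers $U^n(e,j)$ from $P_U^n$. Call this family $\Lambda_0$.
\item Given $\Lambda_0$, independently for each $e$ and each $b\in\{0,1\}^\ell$,
draw a uniform label $J(e,b)\in\{0,1\}^k$, and then a codeword $V^n(e,b)$ from
$P^n_{V|U}(\cdot|U^n(e,J(e,b)))$.
\end{itemize}
Alice obtains $X^n$ by passing $V^n=V^n(E,B)$ through $P^n_{X|V}$.
Put $J=J(E,B)$ and $U^n=U^n(E,J)$. Averaged over the codebook,
$(U^n,V^n,Y^n,Z^n)$ has law $P^n_{UVYZ}$.

\emph{The first layer.}
The pair $(E,J)$ is a uniform string of $\langle n\gamma\rangle$ bits,
independent of $\Lambda_0$. Given $(E,J,\Lambda_0)$, the law of $Y^n$ is
$P^n_{Y|U}(\cdot|U^n)$, and similarly for $Z^n$.
Thus Eq.\ (\ref{eq:rel}) applies to the random code $\Lambda_0$.
Since further conditioning cannot increase entropy,
\begin{align}
H(E,J|Y^n,\Lambda)&\le
\Ex\log(1+2^{\langle n\gamma\rangle-\imath(U^n;Y^n)}),\label{eq:b1}\\
H(E,J|Z^n,\Lambda)&\le
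\Ex\log(1+2^{\langle n\gamma\rangle-\imath(U^n;Z^n)}).\label{eq:b2}
\end{align}

\emph{The second layer.}
Condition on $\Lambda_0$ and on $E=e$. The pairs $(J(e,b),V^n(e,b))$ are then
i.i.d., so they form an $\ell$-bit random code for the channel
$(J,V^n)\to(J,Y^n)$. The rest of $\Lambda$ is independent of this code and of
its message and outputs. The output distribution is
$2^{-k}P^n_{Y|U}(y^n|U^n(e,j))$, so the variable $\imath$ of
Lemma \ref{lem:main} equals $k+\imath(V^n;Y^n|U^n)$.
The same holds for $Z^n$. Applying the lemma and averaging over
$(\Lambda_0,E)$, we get
\begin{align}
&H(B|E,J,Y^n,\Lambda)\nonumber\\*
&\qquad\le\Ex\log(1+2^{\ell-k-\imath(V^n;Y^n|U^n)}),\label{eq:b3}\\
&I(B_D;Z^n|\Lambda)\le I(B_D;J,Z^n|E,\Lambda)\nonumber\\*
&\qquad\le\Ex\log(1+2^{\imath(V^n;Z^n|U^n)+k-\ell+h})\label{eq:b4}
\end{align}
for every set $D$ of at most $h$ positions. The first inequality in
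(\ref{eq:b4}) holds because $I(B_D;E|\Lambda)=0$.

The left-hand sides of Eqs.\ (\ref{eq:b1})--(\ref{eq:b4}) all tend to $0$.
Indeed, each one is exactly $0$ when its message length
($\langle n\gamma\rangle$, $\langle n\gamma\rangle$, $\ell$ or $h$, respectively)
is $0$. Otherwise the definition of that length makes the mean of the
exponent at most $-n^{2/3}$, and Lemma \ref{lem:tail} applies.

\emph{The secret messages.}
Let $\theta_n$ be the largest number in $[0,1]$ such that
\[
\theta_nn(\alpha+\gamma-R_0)\le\ell,\qquad\theta_nn(\alpha-\beta)\le h.
\]
Then $\theta_n\to1$ by Eq.\ (\ref{eq:lim}). Let $S_i$ have
$\ell_i=\lfloor\theta_nnR_i\rfloor$ bits, so that $\ell_i/n\to R_i$.
By Eq.\ (\ref{eq:sum}) we have $\sum_{i=1}^T\ell_i\le\ell$.
Alice forms $B$ by concatenating $S_1,\ldots,S_T$ and padding with uniform
random bits. Among the $\ell_\cI=\sum_{i\in\cI}\ell_i$ positions occupied by
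$S_\cI$, choose a set $D(\cI)$ of size $\min\{\ell_\cI,h\}$.
By Eqs.\ (\ref{eq:b1})--(\ref{eq:b4}),
\[
H(E,B|Y^n,\Lambda)+H(E|Z^n,\Lambda)+\sum_\cI I(B_{D(\cI)};Z^n|\Lambda)\to0.
\]
For each $n$, fix a value of $\Lambda$ at which this sum of nonnegative terms
is at most its average.

For these codes, Lemma \ref{lem:map} provides decoders for Bob and Eve with
vanishing error probability. Next,
\[
H(S_\cI|Z^n)\ge H(B_{D(\cI)}|Z^n)=\min\{\ell_\cI,h\}-o(1),
\]
so the equivocation rate is at least
$\min\{R_\cI,\alpha-\beta\}\ge R_{e,\cI}$.
Finally, if $R_{e,\cI}=R_\cI$, then Eq.\ (\ref{eq:re}) gives
$\ell_\cI\le\theta_nn(\alpha-\beta)\le h$.
Hence $B_{D(\cI)}$ is all of $S_\cI$, and $I(S_\cI;Z^n)\to0$. \qed

\begin{remark}
For $k=0$ the code is the usual superposition code \cite{bergmans73}.
The $k$ label bits let the secret messages use the part $\gamma-R_0$ of the
first layer that the common message leaves free.
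Ordinary rate splitting would take $J$ to be a substring of $B$, which would
disclose those bits, because Eve can decode $J$.
The random label avoids this: Eq.\ (\ref{eq:b4}) bounds the leakage even when
Eve is given $J$.
\end{remark}

\begin{remark}
The proof also gives the exponent stated in \cite[Remark 12]{mh11}.
Inequality (\ref{eq:b4}) holds for any choice of the lengths.
Take $h=|D|=nR$ and $\ell-k=nR_p$, and apply Eq.\ (\ref{eq:mgf}).
For every $0<\rho\le1$ we obtain
\[
I(B_D;Z^n|\Lambda)\le\frac2\rho\left(2^{\rho(R-R_p)}\,
\Ex\left[\frac{P_{Z|V}(Z|V)^\rho}{P_{Z|U}(Z|U)^\rho}\right]\right)^n.
\]
\end{remark}

\section{The converse part}\label{sec4}
We follow Csisz\'ar and K\"orner \cite{csiszar78}, treating
$S=(S_1,\ldots,S_T)$ as one message.
The next lemma replaces their cardinality bounds.

\begin{lemma}\label{lem:compact}
The set of triples $(\alpha,\beta,\gamma)$ arising from Markov chains
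$U\to V\to X\to YZ$ over the given channel is compact.
\end{lemma}

\noindent\emph{Proof.}
For an input distribution $p$, let $f(p)=(p,H(Y),H(Z))$, with the entropies
computed under $p$. The vectors $(P_X,H(Y|V),H(Z|V))$ form the convex hull $K$
of the range of $f$. The vectors
\[
(P_X,H(Y|U),H(Z|U),H(Y|V),H(Z|V))
\]
form the convex hull of $\{(f(p),\eta,\zeta):(p,\eta,\zeta)\in K\}$,
as we may take $V$ to include $U$.
The convex hull of a compact subset of a Euclidean space is compact, so both
hulls are compact. The triple is a continuous function of the last vector. \qed

\noindent\emph{Proof of the converse part of Theorem \ref{th:smc}.}
Consider codes that achieve a given tuple.
Fano's inequality and $I(E,S;Y^n)=O(n)$ give $H(E,S)=O(n)$, and therefore
$H(E,S|Y^n)$ and $H(E|Z^n)$ are $o(n)$.
Let $Q$ be uniform on $\{1,\ldots,n\}$ and independent of everything else, and put
\[
U=(Q,E,Y^{Q-1},Z_{Q+1}^n),\qquad V=(U,S),
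\]
and $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. Since the channel is memoryless,
$U\to V\to X\to YZ$ is a Markov chain. Denote its triple by
$(\alpha_n,\beta_n,\gamma_n)$.

For any random variable $W$, the chain rule shows that the two sums
\[
\sum_tI(Y_t;Z_{t+1}^n|W,Y^{t-1}),\qquad\sum_tI(Z_t;Y^{t-1}|W,Z_{t+1}^n)
\]
both equal $\sum_{t<t'}I(Y_t;Z_{t'}|W,Y^{t-1},Z_{t'+1}^n)$.
Call this value $c$ for $W=E$, and $c'$ for $W=(E,S)$. Then $c,c'\ge0$ and
\[
H(Y^n|E)=nH(Y|U)+c,\quad H(Y^n|E,S)=nH(Y|V)+c'.
\]
The same identities hold for $Z$, with the same $c$ and $c'$.
Together with $H(Y^n)\le nH(Y)$ and $H(Z^n)\le nH(Z)$, they give
\begin{align*}
H(E)&\le\min[I(E;Y^n),I(E;Z^n)]+o(n)\\
&\le n\gamma_n-c+o(n),\\
H(S)&\le I(S;Y^n|E)+o(n)=n\alpha_n+c-c'+o(n),\\
H(S_\cI|Z^n)&\le H(S|E,Z^n)+H(E|Z^n)\\
&=H(S)-(n\beta_n+c-c')+o(n)\\
&\le n(\alpha_n-\beta_n)+o(n).
\end{align*}
Adding the first two bounds gives $H(E)+H(S)\le n(\alpha_n+\gamma_n)+o(n)$.
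By Lemma \ref{lem:compact}, a subsequence of $(\alpha_n,\beta_n,\gamma_n)$
converges to the triple of some Markov chain. This chain satisfies
Eqs.\ (\ref{eq:r0})--(\ref{eq:re}) for all $\cI$ at once.
The same lemma shows that the set of tuples described by these
inequalities is closed, so it contains the capacity region. \qed

\section{Conclusion}\label{sec5}
We have reproved the capacity theorem of \cite{mh11} for finite alphabets and
independent uniform messages. The direct part rests on two observations:
(1) random cloud labels turn each layer of a superposition code into an
i.i.d.\ random code, and (2) one bound on the equivocation of such a code
controls both decoding and leakage.
The dependent messages, universal codes and practical constructions studied in
\cite{hm16} are outside the scope of this paper.

\begin{thebibliography}{99}
\bibitem{bergmans73}
P. Bergmans, ``Random coding theorem for broadcast channels with degraded
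components,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, no.~2,
pp.~197--207, 1973.

\bibitem{carleial77}
A. B. Carleial and M. E. Hellman, ``A note on Wyner's wiretap channel,''
\emph{IEEE Trans. Inform. Theory}, vol.~23, no.~3, pp.~387--390, 1977.

\bibitem{chen15}
Y. Chen, O. O. Koyluoglu, and A. Sezgin, ``Individual secrecy for the
broadcast channel,'' arXiv:1511.09070.

\bibitem{cover75}
T. M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for
ergodic sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~21, no.~2,
pp.~226--228, 1975.

\bibitem{csiszar78}
I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential
messages,'' \emph{IEEE Trans. Inform. Theory}, vol.~24, no.~3,
pp.~339--348, 1978.

\bibitem{hayashi06}
M. Hayashi, ``General nonasymptotic and asymptotic formulas in channel
resolvability and identification capacity and their application to the wiretap
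channel,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~4,
pp.~1562--1575, 2006.

\bibitem{hm16}
M. Hayashi and R. Matsumoto, ``Secure multiplex coding with dependent and
non-uniform multiple messages,'' \emph{IEEE Trans. Inform. Theory}, vol.~62,
no.~5, 2016, arXiv:1202.1332.

\bibitem{hou14}
J. Hou and G. Kramer, ``Effective secrecy: Reliability, confusion and
stealth,'' in \emph{Proc. IEEE ISIT}, 2014, arXiv:1311.1411.

\bibitem{yamamoto05}
D. Kobayashi, H. Yamamoto, and T. Ogawa, ``Secure multiplex coding to attain
the channel capacity in wiretap channels,'' arXiv:cs/0509047.

\bibitem{korner77}
J. K\"orner and K. Marton, ``General broadcast channels with degraded message
sets,'' \emph{IEEE Trans. Inform. Theory}, vol.~23, no.~1, pp.~60--64, 1977.

\bibitem{mh11}
R. Matsumoto and M. Hayashi, ``Secure multiplex coding with a common
message,'' in \emph{Proc. IEEE ISIT}, 2011, arXiv:1101.4036.

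\bibitem{wyner75}
A. D. Wyner, ``The wire-tap channel,'' \emph{Bell System Tech. J.}, vol.~54,
no.~8, pp.~1355--1387, 1975.

\bibitem{yassaee13}
M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot
achievability results in network information theory,'' in
\emph{Proc. IEEE ISIT}, 2013, arXiv:1303.0696.
\end{thebibliography}

\end{document}
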